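# Lagrangian versus Whittle Index Policy for Restless Bandits with Average Reward

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the Lagrangian Index Policy (LIP) and the Whittle Index Policy (WIP) when both are asymptotically optimal, so that first-order theory cannot tell them apart. The arms are identical, and the reward for activation has a continuously distributed term that is observed before the decision. Under a stable global attractor hypothesis, we show that the total loss against the Lagrangian bound converges to an explicit constant as the number of arms grows. In this formula, LIP and WIP correspond to the values of one generating function at $z=0$ and $z=1$. We then derive consequences that need no attractor hypothesis. For two-state arms, the constant of LIP never exceeds that of WIP. For rarely activated restart arms, LIP nearly attains the least loss of any policy, while WIP can lose arbitrarily many times more. With three states, LIP can lose arbitrarily many times more than WIP. When actions affect transitions weakly, the autocorrelation of an arm's actions decides the winner, and a third index is at least as good as both to leading order.

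## 1 Introduction

### 1.1 Background

In a restless bandit problem, a controller activates $M$ out of $N$ Markovian arms at each step so as to maximize the long-run average reward. See [13] for a survey of the theory and its applications. Two heuristics come from relaxing this constraint and putting a price on activation. WIP [17] ranks each arm by the price that would make its two actions equally good. LIP [1, 3, 5] fixes the price at the Lagrange multiplier and ranks each arm by the advantage of activation at that price. Both are asymptotically optimal under a global attractor hypothesis [1, 15, 16].

Avrachenkov, Borkar and Shah [1] argue for LIP because it is cheaper to learn and does not need indexability. On their indexable examples, which include a restart model, the two policies earn almost the same reward. The same is observed in [11]. This raises a question: *when both policies are asymptotically optimal, which is better, by how much, and what property of the arm decides?*

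Existing results do not settle this. For identical finite-state arms, both losses are exponentially small under attractor and non-degeneracy conditions [4, 5]. Near equilibrium only one state is then at the margin, and the two policies treat it alike. Examples in which WIP does badly, such as those of [7], rest on a failure of asymptotic optimality. Gaps of order $1/N$ per arm, up to logarithms, have been obtained for specially designed policies, with finite horizon in [18] and with average reward in [8]. These results do not rank LIP and WIP.

The question has content when arms in *different* states compete at the margin. We use the simplest model with this feature, in which the reward for activation contains an observed random term, as in Rust's replacement model [14]. We calculate the limiting total loss for a class of index policies containing LIP and WIP, and use it to compare them.

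Several ingredients are known. Expanding around a stable mean-field equilibrium is the method of refined mean-field approximation [6, 19]. We linearize a sample quantile as in Bahadur [2]. The quadratic cost of a fluctuating threshold is familiar from stochastic knapsack problems [9]. The quantity $\omega$ below is Niño-Mora's marginal work [12]. Our contribution is the loss formula and the comparisons that follow from it.

The rest of this section sets up the model. Section 2 states the formula and applies it to two-state arms, restart arms and weakly controlled arms. Section 3 shows by examples that the ratio of the two losses is unbounded in both directions. Section 4 proves the formula and a lower bound for all policies. The Appendix collects facts about a single arm.

### 1.2 Model Formulation and Index Policies

There are $N$ arms with a finite state space $\mathcal X$. Given the actions, the arms move independently, with transition matrix $P_0$ when passive and $P_1$ when active. We assume that each of $P_0,P_1$ has a single recurrent class, and that $(P_0+P_1)/2$ is irreducible and aperiodic.

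At time $n$, arm $i$ displays its state $X^i_n$ and a real *signal* $\xi^i_n$. Given the current states and the past, the signals are independent. In state $x$ the signal has a positive smooth density, which may depend on $x$, and finite variance. Action $u\in\{0,1\}$ earns $r(x,u)+u\xi$. Fix $\alpha\in(0,1)$ and integers $M=M_N$ with $|M-\alpha N|\le1$. The problem is:

**($P_0$)** Maximize the long-run average of the expected total reward, subject to $\sum_iU^i_n=M$ for all $n$.

Distributions are row vectors and functions are column vectors. Put
$$D=P_1-P_0,\qquad P[q]=P_0+\operatorname{diag}(q)D,\qquad H_x(t)=E[(t+\xi)^+\mid X=x].$$
If the constraint is replaced by a charge $\lambda$ per activation, the dynamic programming equation of one arm is
$$h^\lambda_x+J(\lambda)=r(x,0)+(P_0h^\lambda)_x+H_x(\Gamma^\lambda_x),\qquad \Gamma^\lambda_x=r(x,1)-r(x,0)-\lambda+(Dh^\lambda)_x. \tag{1.1}$$
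It is optimal to activate when $\Gamma^\lambda_x+\xi>0$, which has probability $q^\lambda_x=H_x'(\Gamma_x^\lambda)\in(0,1)$. Let $\pi^\lambda$ be the stationary law of $P[q^\lambda]$. By Lemma 6.1, there is a unique $\lambda_*$ with $\pi^{\lambda_*}q^{\lambda_*}=\alpha$, and
$$\omega^\lambda:=-\partial_\lambda\Gamma^\lambda=\mathbf 1+\sum_{k\ge1}DP[q^\lambda]^{k-1}q^\lambda. \tag{1.2}$$
We drop the superscript when $\lambda=\lambda_*$, and write $P=P[q]$.

The *Lagrangian index* is $\gamma(x,\xi)=\Gamma_x+\xi$. We call the arm *strictly indexable* if $\omega^\lambda_x>0$ for all $\lambda$ and $x$. Its *Whittle index* $W(x,\xi)$ is then the unique root $\lambda$ of $\Gamma_x^\lambda+\xi=0$.

Both belong to one family. Let $\theta_x$, $x\in\mathcal X$, be smooth bijections of $\mathbb R$ with $\theta_x(0)=0$ and $\theta_x'>0$. A *regular index policy* activates the $M$ arms with the largest values of $\theta_x^{-1}(\gamma(x,\xi))$. Ties have probability zero. We call $a_x=\theta_x'(0)$ the *slopes* of the policy, so that near the margin the index is about $\gamma/a_x$.

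- LIP has $\theta_x(c)=c$ and slopes $a=\mathbf 1$.
- WIP has $\theta_x(c)=\Gamma_x-\Gamma_x^{\lambda_*+c}$, which gives the index $W-\lambda_*$, and slopes $a=\omega$.

The *loss* $\mathcal L_N$ of a policy is $NJ(\lambda_*)+\lambda_*M$ minus its (upper) long-run average total reward. Note that we do not divide by $N$. By (1.1),
$$r(x,u)+u\xi-\lambda_*u+(P_uh)_x-h_x=J(\lambda_*)+u\gamma(x,\xi)-H_x(\Gamma_x),$$
and $H_x(\Gamma_x)$ is the mean of $\gamma(x,\xi)^+$. Summing over arms and time gives the usual Lagrangian identity
$$\mathcal L_N=\liminf_{k\to\infty}\frac1k\sum_{n<k}E\Lambda_n,\qquad \Lambda_n:=\sum_i\big((\gamma^i_n)^+-U^i_n\gamma^i_n\big)\ge0, \tag{1.3}$$
where $\gamma_n^i=\gamma(X^i_n,\xi^i_n)$. When $M=\alpha N$, the bound $NJ(\lambda_*)+\lambda_*M$ is the value of Whittle's relaxation.

## 2 The Limiting Loss of an Index Policy

### 2.1 The Loss Formula

Let $(X_n,U_n)_{n\in\mathbb Z}$ be a single stationary arm that is activated exactly when $\gamma>0$. We call it the *free arm*. The formula uses three of its characteristics.

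1. *The density at the margin.* Put $f_x=\pi_xH_x''(\Gamma_x)$ and $F=\sum_xf_x$. Thus $F$ is the density of $\gamma$ at $0$. We write $E_f$, $\operatorname{Var}_f$ and $\operatorname{Cov}_f$ for moments under the probability vector $f/F$.

2. *The response to an activation.* Put
$$g_0=\mathbf 1,\qquad g_k=DP^{k-1}q\quad(k\ge1),\qquad G_x(z)=\sum_{k\ge0}g_k(x)z^k.$$
Activating rather than resting in state $x$ changes the probability of being active $k$ steps later by $g_k(x)$.

3. *The spectrum of the actions.* Let $\rho_k$ be the correlation of $U_0$ and $U_k$. For $|z|=1$, put $S(z)=\alpha(1-\alpha)\sum_{k\in\mathbb Z}\rho_{|k|}z^k$.

Next we describe the mean-field dynamics of a regular index policy. In state $x$, the index exceeds $c$ with probability $q_x(c)=H_x'(\Gamma_x-\theta_x(c))$. For a distribution $\mu$, let $c(\mu)$ solve $\mu q(c)=\alpha$, and put $\Psi(\mu)=\mu P[q(c(\mu))]$. This map is smooth and fixes $\pi$. By implicit differentiation, its derivative acts on zero-sum vectors as $v\mapsto vA(\mu)$, where, with $c=c(\mu)$,
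$$A(\mu)=P[q(c)]-q(c)\,w(\mu)D,\qquad w_x(\mu)=\frac{\mu_xq_x'(c)}{\mu q'(c)}. \tag{2.1}$$
Note that $w(\mu)$ is a probability vector.

**(†) Stable Global Attractor Hypothesis:** $\Psi^n(\mu)\to\pi$ for every $\mu$, and $A:=A(\pi)$ has spectral radius less than one on zero-sum vectors.

This is the hypothesis of [1] with linear stability added. It holds if $\sup_\mu\|A(\mu)\|<1$ in some norm on zero-sum vectors. We verify it in this way in every application.

Let $\oint$ denote the mean over the unit circle.

**Theorem 2.1.** *Let a regular index policy with slopes $a$ satisfy (†). Then, from any initial states, $\mathcal L_N=C(a)+O(N^{-1/4}\log^3N)$, where*
$$C(a)=\frac12\Big(\sum_xf_xa_x^2\Big)\oint\frac{S(z)}{\big|\sum_xf_xa_xG_x(z)\big|^2}. \tag{2.2}$$

No policy has a loss of smaller order.

**Theorem 2.2.** *For any sequence of policies for ($P_0$),*
$$\liminf_{N\to\infty}\mathcal L_N\ge C_0:=\frac1{2F}\sum_x\pi_xq_x(1-q_x)>0.$$

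Both theorems are proved in Section 4. Write $C_L=C(\mathbf 1)$ and $C_W=C(\omega)$. When both policies satisfy (†), the total reward per step of LIP minus that of WIP converges to $C_W-C_L$.

**Remark 2.3.** By (1.2), the slopes of LIP are $G_x(0)$ and those of WIP are $G_x(1)$. By the Cauchy–Schwarz inequality, LIP maximizes $|\sum_xf_xa_xG_x(z)|^2/\sum_xf_xa_x^2$ at $z=0$, and WIP maximizes it at $z=1$. In this sense LIP is tuned to a momentary excess demand for activation, and WIP to a permanent one.

It will be convenient to normalize (2.2). Put $w=w(\pi)$, so that $w_x=f_xa_x/\sum_yf_ya_y$, and put $b=wD$. Then $A=P-qb$, and
$$C(a)=\frac{1}{2F}\,\frac{E_fa^2}{(E_fa)^2}\,V(a),\qquad V(a)=\oint\frac{S}{|T_a|^2},\qquad T_a(z)=\sum_xw_xG_x(z). \tag{2.3}$$
We have $T_a(z)=1+zb(I-zP)^{-1}q$, with the inverse taken on zero-sum vectors. Under (†), the resolvent identity and $P-A=qb$ give
$$T_a(z)\Big(1-\sum_{k\ge1}(bA^{k-1}q)z^k\Big)=1,\qquad |z|\le1. \tag{2.4}$$
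In particular, the denominator in (2.2) does not vanish.

### 2.2 Two-State Arms

**Theorem 2.4.** *Let $\mathcal X=\{1,2\}$, and let $\beta_u=P_u(2,2)-P_u(1,2)$ be the second eigenvalue of $P_u$. The arm is strictly indexable, every regular index policy satisfies (†), and*
$$C_L\le C_W.$$
*Equality holds if and only if $\beta_0=\beta_1$ or $q_1=q_2$.*

*Proof.* First let $q\in(0,1)^2$ be arbitrary. Put $d_x=D(x,2)$ and $\kappa=q_2-q_1$. The matrix $P[q]$ multiplies zero-sum vectors by $\beta=\beta_0+q_2d_2-q_1d_1\in(-1,1)$. Define $s_x=\beta-\kappa d_x$. Since $d_2-d_1=\beta_1-\beta_0$,
$$s_1=(1-q_2)\beta_0+q_2\beta_1,\qquad s_2=(1-q_1)\beta_0+q_1\beta_1. \tag{2.5}$$
Our standing assumptions say that $\beta_0,\beta_1<1$ and that they are not both $-1$. Hence $|s_x|<1$.

The matrix (2.1) multiplies zero-sum vectors by a convex combination of $s_1$ and $s_2$, evaluated at $q(c(\mu))$. By compactness, (†) holds. Moreover $g_k(x)=\kappa d_x\beta^{k-1}$ for $k\ge1$, so
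$$G_x(z)=\frac{1-s_xz}{1-\beta z}. \tag{2.6}$$
Taking $z=1$ and $q=q^\lambda$ proves strict indexability.

Now let $\lambda=\lambda_*$. For the free arm, define
$$\eta_n=U_n-q_{X_n},\qquad \chi_n=q_{X_{n+1}}-E[q_{X_{n+1}}\mid X_n,U_n].$$
Then $q_{X_{n+1}}-\alpha=\beta(q_{X_n}-\alpha)+\kappa d_{X_n}\eta_n+\chi_n$, and therefore
$$(U_{n+1}-\alpha)-\beta(U_n-\alpha)=\eta_{n+1}-s_{X_n}\eta_n+\chi_n.$$
The vectors $(\eta_n,s_{X_n}\eta_n,\chi_n)$ are martingale differences, and $\chi_n$ is orthogonal to the other two coordinates. Taking spectral densities,
$$|1-\beta z|^2S(z)=\sum_x\pi_xq_x(1-q_x)|1-s_xz|^2+E\chi_0^2.$$
The right side has the form $c_0+c_1(z+z^{-1})$. Its values $\sigma_\pm=c_0\pm2c_1$ at $z=\pm1$ are positive. For a policy with $s=\sum_xw_xs_x$, (2.6) gives
$$V(a)=\oint\frac{c_0+c_1(z+z^{-1})}{|1-sz|^2}=\frac{c_0+2c_1s}{1-s^2}=\frac{\sigma_+}{2(1-s)}+\frac{\sigma_-}{2(1+s)}.$$

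For LIP, $s=s_L:=E_fs_x$. For WIP the slopes are proportional to $1-s_x$, so its value $s_W$ satisfies $1-s_W=E_f(1-s_x)^2/E_f(1-s_x)$. Consequently
$$s_L-s_W=\frac{\operatorname{Var}_f(s_x)}{1-s_L}\ge0,\qquad \frac{E_f\omega^2}{(E_f\omega)^2}=\frac{1-s_W}{1-s_L}.$$
Substituting in (2.3),
$$C_L=\frac{\sigma_++\sigma_-\frac{1-s_L}{1+s_L}}{4F(1-s_L)},\qquad C_W=\frac{\sigma_++\sigma_-\frac{1-s_W}{1+s_W}}{4F(1-s_L)}.$$
The function $(1-s)/(1+s)$ is strictly decreasing. Thus $C_L\le C_W$, with equality exactly when $s_1-s_2=(q_2-q_1)(\beta_1-\beta_0)$ vanishes. ∎

### 2.3 Application to Restart Arms

A *restart arm* has $P_1=(1-p)P_0+p\mathbf 1\nu$, where $p\in(0,1]$ and $\nu$ is a distribution. An activation succeeds with probability $p$, and the state is then redrawn from $\nu$. The dynamics used in [1] for web crawling and age of information have this form once the age is capped.

**Theorem 2.5.** *A restart arm is strictly indexable, and every regular index policy satisfies (†). With $K=\max_xq_x/\min_xq_x$,*
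$$C(a)=\frac{\alpha(1-\alpha)}{2F}\,\frac{E_fa^2}{(E_fa)^2}\,(1+\vartheta),\qquad|\vartheta|\le2K^3\alpha. \tag{2.7}$$
*Hence, along any sequence of restart problems with $K^3\alpha\to0$,*
$$\frac{C_L}{C_0}\to1,\qquad \frac{C_W}{C_L}\sim1+\frac{\operatorname{Var}_f\omega}{(E_f\omega)^2}.$$

*Proof.* Fix $\lambda$, and let $\bar\alpha=\pi^\lambda q^\lambda$. Let $B$ solve $B+\bar\alpha\mathbf 1=q^\lambda+P[q^\lambda]B$, so that $\omega^\lambda=\mathbf 1+DB$. Put $\tilde B=(1/p+\nu B)\mathbf 1-B$. Since $D=p(\mathbf 1\nu-P_0)$, we get
$$\omega^\lambda=pP_0\tilde B,\qquad \tilde B=\bar\alpha\mathbf 1+\operatorname{diag}(\mathbf 1-pq^\lambda)P_0\tilde B.$$
The last matrix is nonnegative with row sums less than one. So $\tilde B>0$, and hence $\omega^\lambda>0$.

Row $x$ of the matrix (2.1) equals
$$(1-pq_x(c))P_0(x,\cdot)+pq_x(c)\,w(\mu)P_0.$$
This matrix is stochastic, and its rows share a common part of mass $p\min_xq_x(c)$. It therefore contracts zero-sum vectors in $\ell^1$ by the factor $1-p\min_xq_x(c)$. Since $c(\mu)$ is bounded, (†) follows.

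Let $q_+$ and $q_-$ be the largest and smallest entries of $q$, and write $1/T_a=\sum_{k\ge0}e_kz^k$. By (2.4) and $\|b\|_1\le2p$, we have $e_0=1$ and
$$|e_k|\le p(q_+-q_-)(1-pq_-)^{k-1}\quad(k\ge1),\qquad\text{so}\qquad\sum_{k\ge0}|e_k|\le K.$$
For $k\ge1$ we also have $\rho_k=E[U_k\mid U_0=1]-E[U_k\mid U_0=0]$, so $|\rho_k|\le q_+$. Hence
$$\Big|\frac{V(a)}{\alpha(1-\alpha)}-1\Big|=\Big|\sum_{k\ge1}e_k^2+\sum_{j\ne k}e_je_k\rho_{|j-k|}\Big|\le q_+K+q_+K^2.$$
As $q_+\le K\alpha$, this proves (2.7). The last assertions follow because $\alpha(1-K\alpha)\le2FC_0\le\alpha$. ∎

The proof shows that $\omega_x$ is proportional to the mean time until the next successful restart after resting in $x$. In this regime, the relative excess loss of WIP is the squared coefficient of variation of that mean over the states at the margin.

### 2.4 Weak Control and a Third Index

Define
$$a^*=\mathbf 1+\sum_{k\ge1}\rho_k\,g_k.$$
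Replacing every $\rho_k$ by $0$ gives the slopes of LIP, and replacing every $\rho_k$ by $1$ gives those of WIP. The next theorem shows that the true correlations are the right weights when actions have a small effect on transitions.

**Theorem 2.6.** *Fix an irreducible aperiodic $P_0$ and a stochastic matrix $\tilde P$, and let $P_1=(1-t)P_0+t\tilde P$. For small $t>0$, the arm is strictly indexable and every regular index policy satisfies (†). For slopes $a=\mathbf 1+O(t)$, which include $\mathbf 1$, $\omega$ and $a^*$,*
$$\frac{C(a)}{C_L}=1+\operatorname{Var}_f(a-a^*)-\operatorname{Var}_f(a^*)+O(t^3). \tag{2.8}$$
*Thus the index $\gamma(x,\xi)/a^*_x$ is best among these up to a relative error $O(t^3)$, and*
$$\frac{C_W}{C_L}=1+\sum_{k\ge1}(1-2\rho_k)\operatorname{Cov}_f(\omega,g_k)+O(t^3). \tag{2.9}$$

*Proof.* Choose a norm in which $P_0$ contracts zero-sum vectors. All the matrices $P[q]$ and $A(\mu)$ are within $O(t)$ of $P_0$, uniformly in $q$, $\mu$ and the policy. This gives (†). It also gives $\sum_{k\ge1}\|g_k\|_\infty=O(t)$, and $\omega^\lambda=\mathbf 1+O(t)$ uniformly in $\lambda$.

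On the unit circle, $T_{\mathbf 1}=1+O(t)$ and
$$T_a-T_{\mathbf 1}=\frac1{E_fa}\sum_{k\ge1}\operatorname{Cov}_f(a,g_k)z^k=O(t^2).$$
Therefore
$$|T_a|^{-2}=|T_{\mathbf 1}|^{-2}-2\operatorname{Re}\sum_{k\ge1}\operatorname{Cov}_f(a,g_k)z^k+O(t^3).$$
The function $S/(\alpha(1-\alpha))$ is a probability density on the circle with Fourier coefficients $\rho_k$. Integrating against it yields $V(a)/V(\mathbf 1)=1-2\operatorname{Cov}_f(a,a^*)+O(t^3)$. Also $E_fa^2/(E_fa)^2=1+\operatorname{Var}_f(a)+O(t^3)$. Multiplying these gives (2.8), and taking $a=\omega$ gives (2.9). ∎

The displayed corrections are of order $t^2$. A lag $k$ with $\operatorname{Cov}_f(\omega,g_k)>0$ favours WIP exactly when $\rho_k>1/2$.

## 3 Examples

We may prescribe $P_0$, $P_1$, $q\in(0,1)^{\mathcal X}$ and $f>0$ freely. Indeed, let $\pi$ be stationary for $P[q]$ and put $\alpha=\pi q$. Give state $x$ a centred logistic signal of scale $\pi_xq_x(1-q_x)/f_x$, and choose $\Gamma_x$ with $H_x'(\Gamma_x)=q_x$. Set $r(x,0)=-H_x(\Gamma_x)$ and $r(x,1)=r(x,0)+\Gamma_x$. Then (1.1) holds with $h=0$ and $J=\lambda_*=0$, and the arm has the prescribed $q$ and $f$.

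The two examples below prove the following.

**Theorem 3.1.** *Among strictly indexable arms for which both policies satisfy (†), the ratio $C_W/C_L$ is unbounded over two-state arms, and the ratio $C_L/C_W$ is unbounded over three-state arms.*

Measuring losses against the optimal policy would only increase these ratios, since it subtracts the same amount from both losses.

### 3.1 A Page That Goes Stale

A cached page is fresh (state 1) or stale (state 2). Left alone, a fresh page goes stale with probability $t$, and a stale page stays stale. Activation makes the page fresh. Fix $R>1$, take $q_1=t/R$ and $q_2=Rt$, and use standard logistic signals in both states. Then $f_x=\pi_xq_x(1-q_x)$, so $C_0=1/2$.

Let $t\to0$. The balance equation $\pi_1(1-q_1)t=\pi_2q_2$ gives $f_1/f_2\to1/R$. Here $\beta_0=1-t$ and $\beta_1=0$, so (2.5) and (2.6) give $\omega_1/\omega_2\to(1+R)/(1+1/R)=R$. Since $K=R^2$ is fixed and $\alpha\to0$, Theorem 2.5 yields
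$$C_L\to\frac12,\qquad C_W\to\frac{(1+R)^2}{8R}.$$
Thus LIP approaches the lower bound for all policies, while the loss of WIP grows without bound with $R$.

### 3.2 A Three-State Arm That Favours WIP

Fix $t\in(0,1/4)$. We start from a two-state switch. The passive action keeps the state with probability $1-t$, and the active action changes it with probability $1-t$. With $q_1=1-t$ and $q_2=t$, we have $\beta=0$ and $s_1=-s_2=(1-2t)^2$. State 1 has stationary probability $2t(1-t)$, so the activation rate $\alpha_0$ is at most $3t$.

Now add a third state, and let $\epsilon\in(0,1/2)$. From states 1 and 2 the arm jumps to state 3 with probability $\epsilon$, and otherwise moves as the switch. From state 3 it jumps to state 2 with probability $\epsilon$, and otherwise stays. These jumps do not depend on the action.

We first check the hypotheses, for arbitrary activation probabilities. The mass of state 3 evolves on its own by $\mu_3\mapsto\epsilon+(1-2\epsilon)\mu_3$. The vector $(-1,1,0)$ is a left eigenvector of $A(\mu)$, and its eigenvalue is $1-\epsilon$ times a convex combination of $s_1$, $s_2$ and $\beta$. So in a fixed basis of zero-sum vectors, all the $A(\mu)$ are triangular and uniformly bounded, with diagonal entries of modulus at most $1-\epsilon$. They are uniform contractions in a suitably weighted norm, which gives (†). Also $G_3=1$, while $G_1$ and $G_2$ are given by (2.6) with $z$ replaced by $(1-\epsilon)z$. Hence the arm is strictly indexable.

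Take $q_1=q_3=1-t$ and $q_2=t$. With $\ell=(1-\epsilon)(1-2t)^2$, we have $G_1=1-\ell z$ and $G_2=1+\ell z$. Choose
$$f_1=\tfrac12(1-t)(1+\ell),\qquad f_2=\tfrac12(1-t)(1-\ell),\qquad f_3=t.$$
Then $F=1$ and $f_1\omega_1=f_2\omega_2$. It follows that $T_\omega\equiv1$ and $T_{\mathbf 1}=1-sz$, where $s=(1-t)\ell^2$. Also $E_f\omega^2=E_f\omega=1-s$. By (2.3),
$$C_W=\frac{\alpha(1-\alpha)}{2(1-s)}\le\frac1{8(1-s)},\qquad C_L=\frac12\operatorname{Var}\Big(\sum_{k\ge0}s^kU_{-k}\Big).$$

Let $Y$ be the indicator of $X_0=3$, which has variance $1/4$. As $\epsilon\to0$, we have $\operatorname{Cov}(U_{-k},Y)\to(q_3-\alpha_0)/4\ge(1-4t)/4$ for each $k$. By the Cauchy–Schwarz inequality, $C_L\ge2\operatorname{Cov}(\sum_ks^kU_{-k},Y)^2$. Dominated convergence now gives
$$\liminf_{\epsilon\to0}\frac{C_L}{C_W}\ge\frac{(1-4t)^2}{1-(1-t)(1-2t)^4}.$$
This tends to infinity as $t\to0$. The slow third state makes excess demand persistent, which is the case to which WIP is tuned.

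## 4 Asymptotic Analysis

### 4.1 Outline

The proof of Theorem 2.1 has four steps.

1. The empirical distribution stays within about $N^{-1/2}$ of $\pi$. The *cutoff*, that is, the $M$-th largest index, stays equally close to zero.
2. On this scale the system is linear, and it is driven by noise with the covariance of independent free arms.
3. The fraction of arms with $\gamma>0$, less $\alpha$, therefore behaves like the centred activity of free arms passed through the filter $1/T_a$.
4. The loss in one step is quadratic in this excess demand.

### 4.2 Preliminaries

Put $\delta=N^{-1/2}\log N$. We say that a bound holds *typically* if it fails with probability $O(N^{-k})$ for every $k$. Implied constants are deterministic and do not depend on $N$.

Fix a regular index. At time $n$, let $m_n$ be the empirical distribution of the states. Let $u_{n,x}$ be the fraction of all arms that are in state $x$ and active. Let $\Phi_{n,x}(c)$ be the fraction that are in state $x$ and have index at least $c$.

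**Lemma 4.1.** *Fix $K_0>0$. Conditionally on any states at time $n$, and uniformly in them, the following bounds hold typically:*
$$\sup_c|\Phi_{n,x}(c)-m_{n,x}q_x(c)|\le\delta, \tag{4.1}$$
$$\sup_{|c|\le K_0\delta}\big|\Phi_{n,x}(c)-\Phi_{n,x}(0)-m_{n,x}(q_x(c)-q_x)\big|=O(\delta^{3/2}), \tag{4.2}$$
$$\tau_n:=m_{n+1}-m_nP_0-u_nD=O(\delta). \tag{4.3}$$

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [10], the empirical distribution function of $j$ i.i.d. samples has uniform error above $t$ with probability at most $2e^{-2jt^2}$. Applied to the arms in state $x$, this gives (4.1).

For $|c|\le K_0\delta$, the variable $N|\Phi_{n,x}(c)-\Phi_{n,x}(0)|$ is binomial with mean $O(N\delta)$. By Bernstein's inequality, it deviates from its mean by $N\delta^{3/2}$ with probability $\exp(-\Omega(\log^2N))$. A union bound over a grid of mesh $\delta^{3/2}$, together with monotonicity in $c$, gives (4.2).

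Finally, (4.3) is Hoeffding's inequality, applied conditionally on the actions. ∎

Define the noise terms
$$\varphi_n=\Phi_n(0)-m_n\operatorname{diag}(q),\qquad\eta_n=\varphi_n\mathbf 1,\qquad\zeta_n=\varphi_nD+\tau_n.$$
Under any policy these are martingale differences with second moments $O(1/N)$, and
$$m_{n+1}=m_nP+\zeta_n+(u_n-\Phi_n(0))D. \tag{4.4}$$

### 4.3 Proof of the Loss Formula

Under an index policy, the vector of states is a finite Markov chain. Its time-averaged law converges to a stationary law. By (1.3), it suffices to evaluate $E\Lambda_0$ for an arbitrary stationary version, indexed by $n\in\mathbb Z$. Let $c_n$ be the cutoff, so that $u_n=\Phi_n(c_n)$.

*Step 1: concentration.* All the functions $q_x(\cdot)$ are decreasing. Hence (4.1) gives, typically,
$$\sum_xm_{n,x}\big|q_x(c_n)-q_x(c(m_n))\big|=|m_nq(c_n)-\alpha|=O(\delta). \tag{4.5}$$
With (4.1) and (4.3), this yields $m_{n+1}=\Psi(m_n)+O(\delta)$.

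Choose a norm with $\|A\|<1$. There is an open ball $\mathcal B$ around $\pi$ in which $\Psi$ shrinks the distance to $\pi$ by a fixed factor. The open sets $\Psi^{-k}(\mathcal B)$ increase and cover the simplex, so one of them is the whole simplex. Since $\Psi$ is Lipschitz, there is a $k_0$ such that
$$\|\Psi^{k_0}(\mu)-\pi\|\le\tfrac12\|\mu-\pi\|\quad\text{for all }\mu.$$
Thus, typically, $\|m_{n+k_0}-\pi\|\le\frac12\|m_n-\pi\|+O(\delta)$. Iterating over $\lceil\log_2N\rceil$ blocks and using stationarity, we find that $v_n:=m_n-\pi=O(\delta)$ typically.

By (4.5), $\pi q(c_n)=\alpha+O(\delta)$. The function $\pi q(\cdot)$ is decreasing, and at $0$ it has value $\alpha$ and a nonzero derivative. So $c_n=O(\delta)$ typically.

*Step 2: linearization.* We have $\pi_xq_x'(0)=-f_xa_x$. By (4.2) and Taylor's formula, typically,
$$\Phi_{n,x}(c)=\Phi_{n,x}(0)-f_xa_xc+O(\delta^{3/2})\qquad\text{for }|c|\le|c_n|. \tag{4.6}$$
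Define the excess demand $y_n=\Phi_n(0)\mathbf 1-\alpha=v_nq+\eta_n$. Summing (4.6) over $x$ at $c=c_n$ gives
$$c_n\sum_xf_xa_x=y_n+O(\delta^{3/2}),\qquad\text{and so}\qquad u_n-\Phi_n(0)=-y_nw+O(\delta^{3/2}). \tag{4.7}$$
Then (4.4) becomes
$$v_{n+1}=v_nA+\zeta_n-\eta_nb+R_n.$$
The remainder $R_n$ has zero sum, is always bounded, and is typically $O(\delta^{3/2})$. So its $L^2$ norm is $O(\delta^{3/2})$. Solving the recursion,
$$y_n=\eta_n+\sum_{k\ge0}(\zeta_{n-1-k}-\eta_{n-1-k}b)A^kq+O_{L^2}(\delta^{3/2}). \tag{4.8}$$

*Step 3: the variance.* Define $\bar m_n,\bar u_n,\bar\eta_n,\bar\zeta_n$ for the free arm by the same formulas, with one arm. There the last term of (4.4) vanishes.

The vectors $\varphi_n$ and $\tau_n$ are uncorrelated. Their covariance matrices are $1/N$ times fixed linear functions of $E(m_n,u_n)$, and the same linear functions apply to the free arm. By Steps 1 and 2,
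$$E(m_n,u_n)=(\pi,\pi\operatorname{diag}(q))+O(\delta)=E(\bar m_n,\bar u_n)+O(\delta).$$
Hence $N\operatorname{Cov}(\eta_n,\zeta_n)=\operatorname{Cov}(\bar\eta_n,\bar\zeta_n)+O(\delta)$, where $\operatorname{Cov}$ denotes the joint covariance matrix. Put
$$\bar v_n=\sum_{k\ge0}(\bar\zeta_{n-1-k}-\bar\eta_{n-1-k}b)A^k,\qquad\bar y_n=\bar v_nq+\bar\eta_n.$$
Noise terms at different times are orthogonal, so (4.8) gives
$$NEy_0^2=E\bar y_0^2+O(\sqrt N\,\delta^{3/2}). \tag{4.9}$$

We now identify $E\bar y_0^2$. We have $\bar v_{n+1}=\bar v_nP+\bar\zeta_n-\bar y_nb$ and $\bar m_{n+1}=\bar m_nP+\bar\zeta_n$. Subtracting and iterating,
$$\bar m_n-\pi-\bar v_n=\sum_{k\ge1}\bar y_{n-k}\,bP^{k-1}.$$
The action of the free arm satisfies $U_n-\alpha=(\bar m_n-\pi)q+\bar\eta_n$. Therefore
$$U_n-\alpha=\sum_{k\ge0}(wg_k)\,\bar y_{n-k}.$$
This filter has transfer function $T_a$, which is invertible by (2.4). Thus $E\bar y_0^2=\oint S/|T_a|^2=V(a)$.

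*Step 4: the loss.* Only arms with index between $0$ and $c_0$ contribute to $\Lambda_0$, and each contributes $|\gamma|$. For either sign of $c_0$, this gives the exact identity
$$\Lambda_0=N\sum_x\int_0^{c_0}\theta_x'(c)\big(\Phi_{0,x}(c)-\Phi_{0,x}(c_0)\big)\,dc.$$
By (4.6) and (4.7), typically,
$$\Lambda_0=\frac N2c_0^2\sum_xf_xa_x^2+O(N\delta^{5/2})=\frac{\sum_xf_xa_x^2}{2(\sum_xf_xa_x)^2}\,Ny_0^2+O(N\delta^{5/2}).$$
We always have $|y_0|\le1$ and $\Lambda_0\le\sum_i|\gamma_0^i|$, and the last sum has $L^2$ norm $O(N)$. By the Cauchy–Schwarz inequality, the exceptional event contributes less than any power of $1/N$ to the expectations. Since $N\delta^{5/2}=N^{-1/4}\log^{5/2}N$, Theorem 2.1 follows from (4.9) and (2.3). ∎

### 4.4 Proof of the Lower Bound

Passing to a subsequence, we may assume that $\mathcal L_N$ is bounded. By (1.3), there are horizons $k_N\ge N$ such that $E\Lambda_n=\mathcal L_N+o(1)$ when $n$ is uniform on $\{0,\dots,k_N-1\}$. We use the notation of Section 4.2 for the Lagrangian index.

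We first show that $m_n\to\pi$ in probability. An arm with $|\gamma|>t$ whose action disagrees with the sign of $\gamma$ adds at least $t$ to $\Lambda_n$. So for $t\le1$, the expected fraction of disagreeing arms is $O(t)+O(1/(Nt))$. Taking $t=N^{-1/2}$ and using (4.4), we get $E\|m_{n+1}-m_nP\|\to0$. The laws of $m_n$ and $m_{n+1}$ differ by at most $1/k_N$ in total variation, and $P$ contracts zero-sum vectors in some norm. Hence $E\|m_n-\pi\|\to0$.

Since $\Lambda_n\ge0$, it now suffices to show that $\liminf E[\Lambda_n\mid m_n=m^{(N)}]\ge C_0$ for every deterministic sequence $m^{(N)}\to\pi$. For any $c$ and any feasible actions, $\sum_iU^i\gamma^i\le cM+\sum_i(\gamma^i-c)^+$. Therefore
$$\Lambda_n\ge N\int_0^c\big(\Phi_n(s)\mathbf 1-M/N\big)\,ds.$$
Let $y=\Phi_n(0)\mathbf 1-M/N$, and let $c$ be $y/F$ clipped to $[-\delta,\delta]$. By (4.2), the integrand is typically $y-(F+o(1))s+O(\delta^{3/2})$. Since $cy\ge Fc^2$, we obtain, typically,
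$$\Lambda_n\ge(F/2-o(1))\,Nc^2-o(1).$$
The exceptional event is negligible because $\Lambda_n\ge0$ and $Nc^2\le\log^2N$.

By the central limit theorem, $\sqrt N(y-Ey)$ is asymptotically normal with variance $\sigma^2=\sum_x\pi_xq_x(1-q_x)$. Consider any subsequence on which $\sqrt NEy$ converges in $[-\infty,\infty]$. As $\sqrt N\delta\to\infty$, Fatou's lemma gives $\liminf E[Nc^2]\ge\sigma^2/F^2$ along it. This proves Theorem 2.2. ∎

## 5 Conclusion

We have calculated the limiting losses of LIP and WIP for identical arms with observed reward noise. The two policies rank marginal arms as if excess demand were momentary or permanent, respectively. The constant of LIP is never the larger one for two-state arms, and it is nearly optimal for rarely activated restart arms. From three states on, either policy can lose arbitrarily many times more than the other.

The general formula assumes (†), which we verified in all the comparisons. The proof also uses the fact that signals are redrawn at every step. It does not cover finite-state arms with fixed, continuously distributed parameters, where the same arms return to the margin repeatedly. The comparison in that setting remains open.

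## 6 Appendix: The Single-Arm Problem

**Lemma 6.1.** *Equation (1.1) has a solution. It is unique and smooth in $\lambda$ once one coordinate of $h^\lambda$ is fixed, and (1.2) holds. The vector $\Gamma^\lambda+\lambda\mathbf 1$ is bounded in $\lambda$. Exactly one $\lambda_*$ satisfies $\pi^{\lambda_*}q^{\lambda_*}=\alpha$.*

*Proof.* Fix $\lambda$. Let $\mathcal V$ be the optimal value with discount factor $\beta$, averaged over the current signal. For a constant $K_1$ independent of $\beta$, we have $|\mathcal V|\le K_1/(1-\beta)$ and $\mathcal V\ge\beta P_u\mathcal V-K_1$ for both $u$. Thus $\mathcal V\ge\frac12(P_0+P_1)\mathcal V-2K_1$. Following paths from a minimizer of $\mathcal V$, irreducibility bounds $\mathcal V-\min\mathcal V$ uniformly in $\beta$. Any limit point of $(\mathcal V-\min\mathcal V,\,(1-\beta)\min\mathcal V)$ as $\beta\uparrow1$ solves (1.1).

By the mean value theorem, the difference of two solutions satisfies $\Delta h+\Delta J\,\mathbf 1=P[\tilde q]\Delta h$ for some $\tilde q\in(0,1)^{\mathcal X}$. Irreducibility forces $\Delta J=0$ and $\Delta h$ constant. The same argument shows that the Jacobian of (1.1) is invertible, so the implicit function theorem gives smoothness. Differentiating in $\lambda$,
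$$h'+J'\mathbf 1=P[q^\lambda]h'-q^\lambda.$$
This yields $J'=-\pi^\lambda q^\lambda$ and (1.2).

Since $P_0$ has one recurrent class, its Poisson equation has a linear solution operator $\mathcal R$, with one coordinate fixed at zero. We have $H_x(t)\to0$ as $t\to-\infty$. So for large $\lambda$, the map
$$h\mapsto\mathcal R\big(r(\cdot,0)+H(r(\cdot,1)-r(\cdot,0)-\lambda\mathbf 1+Dh)\big)$$
sends the closed unit ball around $\mathcal Rr(\cdot,0)$ into itself. By Brouwer's theorem and uniqueness, $h^\lambda$ lies in that ball. For $\lambda\to-\infty$, argue likewise with $P_1$, using $H_x(t)=t+E[\xi\mid X=x]+o(1)$ as $t\to\infty$. Hence $\Gamma^\lambda+\lambda\mathbf 1$ is bounded, and $\pi^\lambda q^\lambda$ tends to $1$ at $-\infty$ and to $0$ at $+\infty$.

A second differentiation gives $J''=\sum_x\pi_x^\lambda H_x''(\Gamma^\lambda_x)(\omega_x^\lambda)^2$. If $\omega^\lambda=0$, then $h'+J'\mathbf 1=P_0h'$, so $J'=0$, which is false. Thus $J''>0$, and $\lambda_*$ exists and is unique. ∎

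## References

[1] K. Avrachenkov, V. S. Borkar and P. Shah, Lagrangian index policy for restless bandits with average reward, arXiv:2412.12641.

[2] R. R. Bahadur, A note on quantiles in large samples, *Ann. Math. Statist.* 37 (1966).

[3] D. B. Brown and J. E. Smith, Index policies and performance bounds for dynamic selection problems, *Management Sci.* 66 (2020).

[4] N. Gast, B. Gaujal and C. Yan, Exponential asymptotic optimality of Whittle index policy, *Queueing Syst.* 104 (2023).

[5] N. Gast, B. Gaujal and C. Yan, LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality, arXiv:2106.10067.

[6] N. Gast, D. Latella and M. Massink, A refined mean field approximation of synchronous discrete-time population models, *Perform. Eval.* 126 (2018).

[7] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe, Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits, arXiv:2211.00112.

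[8] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs, arXiv:2609.38132.

[9] G. S. Lueker, Average-case analysis of off-line and on-line knapsack problems, *J. Algorithms* 29 (1998).

[10] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990).

[11] A. Mukherjee, J. Kuri and C. Singh, Lagrange index based scheduling for minimizing age of updates from heterogeneous sources, arXiv:2604.18077.

[12] J. Niño-Mora, Dynamic priority allocation via restless bandit marginal productivity indices, *TOP* 15 (2007).

[13] J. Niño-Mora, Markovian restless bandits and index policies: a review, *Mathematics* 11 (2023).

[14] J. Rust, Optimal replacement of GMC bus engines: an empirical model of Harold Zurcher, *Econometrica* 55 (1987).

[15] I. M. Verloop, Asymptotically optimal priority policies for indexable and nonindexable restless bandits, *Ann. Appl. Probab.* 26 (2016).

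[16] R. R. Weber and G. Weiss, On an index policy for restless bandits, *J. Appl. Probab.* 27 (1990).

[17] P. Whittle, Restless bandits: activity allocation in a changing world, *J. Appl. Probab.* 25A (1988).

[18] C. Yan, W. Wang and L. Ying, Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation, arXiv:2410.15003.

[19] L. Ying, Second-order steady-state approximation of heterogeneous mean-field models, arXiv:2611.24123.
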